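# Interpolation consistency training as label propagation: what the mean teacher converges to

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine how Interpolation Consistency Training (ICT) spreads labels when the student is a local learner of resolution $h$. For data on an $m$-dimensional manifold and mixing weights drawn from $\mathrm{Beta}(\alpha,\alpha)$, a teacher update is one step of a random walk, and we compute its generator as $h\to0$. For $\alpha\ge m/2$ the generator is a diffusion operator that depends on curvature but not on the data density. ICT then recovers disconnected clusters and ignores density valleys inside a cluster. For $\alpha<m/2$ the walk jumps between clusters, and almost a whole class can be misclassified. A student that memorizes the sample instead performs graph label propagation with weights $\|u_i-u_j\|^{-\alpha-1}$, and the threshold moves to $\alpha=m+1$.

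## 1. Introduction

Unlabeled data help a classifier when the geometry of the inputs carries information about the labels. Two hypotheses of this kind are standard. The *cluster assumption* says that each cluster carries a single label. The *low-density separation assumption* says that classes meet where data are scarce. Graph-based label propagation (Zhu et al., 2003) implements both, and its continuum limit shows how: the predictor solves $\operatorname{div}(p^2\nabla f)=0$, where $p$ is the data density (see Calder et al., 2020).

Interpolation Consistency Training (Verma et al., 2022) is motivated by the same hypotheses but builds no graph. It mixes two random unlabeled points and trains a student to predict the same mixture of a teacher's outputs. The teacher is a moving average of the student. Verma et al. argue that this procedure drives the decision boundary into regions of low density. Their theory, however, removes the teacher and expands the loss of a fixed predictor. It does not say where the feedback between teacher and student leads.

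We ask: *what does the teacher converge to, and does the limit obey either hypothesis?* We answer this for a student that resolves the input space at a scale $h$ and has no other inductive bias. The answer depends on how the mixing parameter $\alpha$ compares with the intrinsic dimension $m$ (Table 1).

**Table 1**
Limits of ICT with $n$ unlabeled points. Both thresholds are exact.

| Student | Propagation rule | Predictor tends to the cluster labels |
|---|---|---|
| $n=\infty$, $h\to0$, $\alpha\ge m/2$ | Diffusion, independent of $p$ and $\alpha$ | Yes |
| $n=\infty$, $h\to0$, $\alpha<m/2$ | Jumps between all clusters | No |
| $h\to0$ first, then $n\to\infty$ | Graph with weights $\lVert u_i-u_j\rVert^{-\alpha-1}$ | Iff $\alpha\ge m+1$ |

The first row separates the two hypotheses, since ICT respects gaps in the support while being blind to valleys in the density. We also find how many unlabeled points this regime needs. For $\alpha>m/2$ it persists even when a typical point has no neighbor within distance $h$.

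## 2. ICT with a student of finite resolution

Write $\mathrm{Mix}_\lambda(a,b)=\lambda a+(1-\lambda)b$. Let $U,V\sim P$ and $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ be independent, and put $Z=\mathrm{Mix}_\lambda(U,V)$. Given a teacher $g$, ICT presents the input $Z$ with the target $\mathrm{Mix}_\lambda(g(U),g(V))$.

At a point $x$, a *student of resolution $h$* predicts the constant that best fits the targets whose inputs lie in the closed ball $B(x,h)$. For the squared loss, and also for the cross-entropy, this constant is

$$T_hg(x)=\mathbb E\big[\mathrm{Mix}_\lambda(g(U),g(V))\ \big|\ \|Z-x\|\le h\big].\tag{1}$$

Chidambaram et al. (2022) use this local fit to define the optimal classifier of supervised mixup. Here its output becomes the next target. We impose labels $y$ on a labeled region $A$. Starting from a measurable $g_0$ with values in $[0,1]$, the teacher follows

$$g_{k+1}=y\ \text{ on }A,\qquad g_{k+1}=(1-\eta)g_k+\eta\,T_hg_k\ \text{ off }A,\tag{2}$$

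where $\eta\in(0,1]$ is the averaging rate. We call the limit $f_h$ of (2) the *equilibrium*.

For a sample $u_1,\dots,u_n$, replace $P$ by the empirical measure $P_n$, so that all $n^2$ ordered pairs are used, as in Eq. (3) of Verma et al. (2022). We write $\hat T_h$ and $\hat f_h$ for the resulting operator and equilibrium, both defined on the sample.

## 3. Theoretical analysis

Section 3.1 states the assumptions and two elementary lemmas. Section 3.2 computes the generator of $T_h$ and transfers it to finite samples. Sections 3.3 and 3.4 use it to examine the two hypotheses. Section 3.5 treats the memorizing student. The classical results that we quote are stated in Appendix A.

### 3.1. Preliminaries

Let $M\subset\mathbb R^d$ be a compact smooth submanifold of dimension $m\ge1$ without boundary. Its connected components are the *clusters*. The law $P$ has a continuous positive density $p$ on $M$. We assume that chords leave the manifold: for some $c_0>0$,

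$$\operatorname{dist}(\mathrm{Mix}_\lambda(u,v),M)\ge c_0\,\lambda(1-\lambda)\|u-v\|^2\qquad(u,v\in M,\ \lambda\in[0,1]).\tag{3}$$

This is a quantitative absence of manifold intrusion (Guo et al., 2019). It holds with $c_0=1/2$ whenever the inputs have unit norm, because then $1-\|\mathrm{Mix}_\lambda(u,v)\|^2=\lambda(1-\lambda)\|u-v\|^2$.

The labeled region $A\subsetneq M$ is a compact $m$-dimensional submanifold with smooth boundary that meets every cluster. It may be arbitrarily small. The label $y:A\to\{0,1\}$ is locally constant, and $\Omega=M\setminus A$.

We use three geometric quantities:

- $\rho(x,v)$ is the distance from $v\in M$ to the affine tangent space of $M$ at $x$.
- $\kappa_x(\theta)=\|\mathrm{II}_x(\theta,\theta)\|$ is the curvature in the unit tangent direction $\theta$, where $\mathrm{II}$ is the second fundamental form.
- $D_g(x,v)=g(v)-g(x)-\nabla g(x)\cdot(v-x)$ is the first-order remainder of $g$. For functions on $M$ the gradient is tangential.

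Let $\pi$ be the nearest-point projection onto $M$. For smooth $g$ on $M$, multiply $g\circ\pi$ and $\mathrm{id}-\pi$ by a fixed cutoff that equals one near $M$. This gives smooth compactly supported maps $G$ and $F$ on $\mathbb R^d$. For $x,v\in M$ we have $D_G(x,v)=D_g(x,v)$ and $\|D_F(x,v)\|=\rho(x,v)$. Moreover,

$$c_0\|v-x\|^2\le\rho(x,v)\le C\|v-x\|^2,\qquad |D_g(x,v)|\le C\|g\|_{C^2}\,\rho(x,v).\tag{4}$$

The lower bound follows from (3) and $\operatorname{dist}(x+\lambda(v-x),M)=\lambda\rho(x,v)+O(\lambda^2)$. The upper bounds follow from Taylor's theorem. Letting $v\to x$ gives $\kappa\ge2c_0$.

Constants $c,C>0$ may depend on $M,p,\alpha,A$ and the test function, but not on $h,n,x,\eta$ or $k$. Estimates are meant for small $h$. We often use that $P(B(x,r))\asymp\min(1,r^m)$ for $x\in M$, and that the upper bound holds for every center in $\mathbb R^d$. Define

$$\gamma_h=\begin{cases}h^{\alpha}&\alpha<m/2,\\ h^{m/2}\log(1/h)&\alpha=m/2,\\ h^{m/2}&\alpha>m/2,\end{cases}\qquad\qquad \varepsilon_h=\frac{h^\alpha}{\gamma_h}.$$

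Both $T_h$ and $\hat T_h$ are Markov operators, so the usual comparison principle applies to them.

**Lemma 1.** *Let $Q$ be a Markov operator with $\inf_xQ(x,A)>0$. There is a unique bounded $f$ with $f=y$ on $A$ and $f=Qf$ off $A$. It takes values in $[0,1]$, and the iteration (2), run with $Q$, converges to it uniformly. If $\phi$ is bounded, $\phi\le y$ on $A$, and $Q\phi\ge\phi$ off $A$, then $\phi\le f$. The same holds with these three inequalities reversed.*

**Proof.** The chain $(X_k)$ with kernel $Q$ hits $A$ at an almost surely finite time $\tau$. The function $f(x)=\mathbb E_x\,y(X_\tau)$ solves the equations. Optional stopping gives the comparison statement, and hence uniqueness. For $k\ge1$ the difference $g_k-f$ vanishes on $A$, so each update multiplies its supremum norm by at most $1-\eta\inf_xQ(x,A)$. □

The hypothesis holds for $T_h$ by Lemma 3 below. It holds for $\hat T_h$ once a sample point is labeled, since all transition probabilities are positive.

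The next lemma describes $P$ in a small ball whose center may lie off the manifold. We write $\omega_m$ for the volume of the unit ball of $\mathbb R^m$.

**Lemma 2.** *Let $z\in\mathbb R^d$ and $\delta=\operatorname{dist}(z,M)<R$. As $R\to0$, uniformly in $z$ and over $C^2$-bounded sets of $g$,*

$$P(B(z,R))=(1+o(1))\,\omega_m\,p(\pi z)\,(R^2-\delta^2)^{m/2},\qquad \mathbb E[g(U)\mid U\in B(z,R)]=g(\pi z)+o(R).$$

**Proof.** Write the points of $M$ near $\pi z$ as $u=\pi z+w+\psi(w)$, where $w$ is tangent, $\psi(w)$ is normal, and $\|\psi(w)\|\le C\|w\|^2$. Since $z-\pi z$ is normal, for $\|w\|\le2R$ we have

$$\|u-z\|^2=\delta^2+\|w\|^2(1+O(R)).$$

In the coordinate $w$, the set $M\cap B(z,R)$ therefore lies between the centered discs of radii $(1\pm CR)\sqrt{R^2-\delta^2}$. The density of $w$ there is $(1+o(1))p(\pi z)$, which gives the first claim.

The conditional law of $w$ is thus within $o(1)$, in total variation, of the uniform law on a centered disc. Its mean is $o(R)$. The second claim follows from $g(u)=g(\pi z)+\nabla g(\pi z)\cdot w+O(R^2)$. □

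### 3.2. Understanding the mean teacher as a random walk

Let $K(s)=(1-s^2)_+^{m/2}$ and $\mu_a=\int_0^1s^{a-1}K(s)\,ds$. The following theorem identifies the effect of one update to first order in $h$.

**Theorem 1.** *Uniformly in $x\in M$ and over $C^3$-bounded sets of smooth $g$, we have $\Pr(\|Z-x\|\le h)\asymp h^m\gamma_h$ and*

$$T_hg(x)=g(x)+h\,\mathcal Lg(x)+o(h).$$

*If $\alpha<m/2$, then*

$$\mathcal Lg(x)=\frac{\mu_{\alpha+1}}{\mu_\alpha}\cdot\frac{\int D_g(x,v)\,\rho(x,v)^{-\alpha-1}\,P(dv)}{\int\rho(x,v)^{-\alpha}\,P(dv)}.\tag{5}$$

*If $\alpha\ge m/2$, then*

$$\mathcal Lg(x)=\frac{\mu_{m/2+1}}{\mu_{m/2}}\cdot\frac{\int\operatorname{Hess}g_x(\theta,\theta)\,\kappa_x(\theta)^{-m/2-1}\,d\theta}{\int\kappa_x(\theta)^{-m/2}\,d\theta},\tag{6}$$

*where $\operatorname{Hess}$ is the Riemannian Hessian and $\theta$ ranges over the unit tangent sphere at $x$.*

**Proof.** *Step 1: conditioning on the lighter endpoint.* By symmetry we may condition on $\lambda\ge1/2$. Then $t=(1-\lambda)/\lambda$ has density proportional to $t^{\alpha-1}(1+t)^{-2\alpha}$ on $(0,1]$, and $Z=(U+tV)/(1+t)$. Given $V=v$ and $t$, put

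$$w=v-x,\qquad z=x-tw,\qquad s=\frac{t\rho(x,v)}{h},\qquad q=\frac{D_g(x,v)}{\rho(x,v)}.$$

The event $E=\{\|Z-x\|\le h\}$ becomes $\{U\in B(z,(1+t)h)\}$.

On $E$, (3) gives $t\|U-V\|^2\le4h/c_0$, and also $\|w\|\le\|U-V\|+h$. Hence $(v,t)$ lies in

$$S=\{t\|w\|^2\le C_1h\},\qquad C_1=8/c_0+2.$$

By (4), $K(s)$ vanishes off $S$, and $s$ and $q$ are bounded on $S$. Since $t\le1$, on $S$ we have $\|z-x\|=O(h^{1/2})$ and $t^2\|w\|^3=O(h^{3/2})$.

*Step 2: a chord through $x$.* The points $z,x,v$ are collinear, with $z+tv=(1+t)x$. Let $H$ be a map on $\mathbb R^d$ with bounded third derivatives. Both $D_H(x,z)$ and $t^2D_H(x,v)$ equal $\frac12t^2\nabla^2H_x(w,w)+O(t^2\|w\|^3)$. Therefore, on $S$,

$$H(z)+tH(v)-(1+t)H(x)=D_H(x,z)+tD_H(x,v)=t(1+t)D_H(x,v)+O(h^{3/2}).$$

Taking $H=F$ and then $H=G$ gives

$$\frac{\operatorname{dist}(z,M)}{(1+t)h}=s+O(h^{1/2}),\qquad \frac{g(\pi z)+tg(v)}{1+t}-g(x)=hsq+O(h^{3/2}).$$

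Apply Lemma 2 with $R=(1+t)h$. Since $p$ and $K$ are uniformly continuous, uniformly on $S$ we obtain

$$\Pr(E\mid v,t)=\omega_m\,p(x)\,h^m(1+t)^m\,(K(s)+o(1)).\tag{7}$$

Whenever this probability is positive, the same lemma shows that the mean target given $(E,v,t)$ is $g(x)+hsq+o(h)$.

*Step 3: averaging.* Let $\nu(dv,dt)=t^{\alpha-1}(1+t)^{m-2\alpha}\,P(dv)\,dt$. For every fixed $a>0$,

$$\nu\{t\|w\|^2\le ah\}\asymp\int_0^1t^{\alpha-1}\min\{1,(h/t)^{m/2}\}\,dt\asymp\gamma_h.$$

For small $a$, (4) gives $s\le1/2$ on this set. Thus $\int K(s)\,d\nu\asymp\nu(S)\asymp\gamma_h$, and the error term in (7) is negligible after integration. It follows that $\Pr(E)\asymp h^m\gamma_h$ and

$$\frac{T_hg(x)-g(x)}h=\frac{\int sqK(s)\,d\nu}{\int K(s)\,d\nu}+o(1).\tag{8}$$

*Step 4: the case $\alpha<m/2$.* Fix $v$ and substitute $t=sh/\rho$. For $j\in\{0,1\}$,

$$\int_0^1s^jK(s)\,t^{\alpha-1}(1+t)^{m-2\alpha}dt=\frac{h^\alpha}{\rho^\alpha}\int_0^{\min(1,\rho/h)}s^{\alpha+j-1}K(s)\Big(1+\frac{sh}\rho\Big)^{m-2\alpha}ds.$$

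The last integral is bounded, and it tends to $\mu_{\alpha+j}$ uniformly on $\{\rho\ge\sqrt h\}$. Because $2\alpha<m$, (4) shows that $\int\rho^{-\alpha}dP\asymp1$ and that the part of this integral over $\{\rho<\sqrt h\}$ tends to zero uniformly in $x$. Substituting into (8) gives (5).

*Step 5: the case $\alpha\ge m/2$.* Let $L=(\log(1/h))^{1/(2\alpha)}$ and first take $t\in[Lh,1]$. Write $v=\exp_x(r\theta)$. Only radii with $r^2\le Ch/t\le C/L$ contribute. Since $v-x=r\theta+\frac12r^2\,\mathrm{II}_x(\theta,\theta)+O(r^3)$, we have, uniformly in this range,

$$s=s'+o(1)\ \text{ with }\ s'=\frac{t\kappa_x(\theta)r^2}{2h},\qquad q=\frac{\operatorname{Hess}g_x(\theta,\theta)}{\kappa_x(\theta)}+o(1).$$

Also $P(dv)=(1+o(1))\,p(x)\,r^{m-1}dr\,d\theta$, and $r^{m-1}dr=\frac12\big(2h/(t\kappa_x(\theta))\big)^{m/2}(s')^{m/2-1}ds'$. Consequently,

$$\begin{aligned}\int K(s)\,dP&=\frac{p(x)}2\Big(\frac{2h}t\Big)^{m/2}\Big[\mu_{m/2}\int\kappa_x^{-m/2}d\theta+o(1)\Big],\\ \int sqK(s)\,dP&=\frac{p(x)}2\Big(\frac{2h}t\Big)^{m/2}\Big[\mu_{m/2+1}\int\operatorname{Hess}g_x(\theta,\theta)\,\kappa_x^{-m/2-1}d\theta+o(1)\Big].\end{aligned}$$

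Integration over $t\in[Lh,1]$ multiplies both brackets by the same factor. This factor is at least $ch^\alpha\log(1/(Lh))$, because $(h/t)^{m/2}t^\alpha\ge h^\alpha$ for $t\ge h$. The range $t<Lh$ adds only $O((Lh)^\alpha)=O(h^\alpha\sqrt{\log(1/h)})$ to either integral in (8). This gives (6). □

Formula (6) defines an elliptic operator with smooth coefficients, and *neither $p$ nor $\alpha$ appears in it*. On a round sphere it is a positive multiple of the Laplace–Beltrami operator. Step 2 explains the missing drift towards dense regions: in effect the target is read off a chord passing exactly through $x$, so the gradient terms cancel however the endpoints are distributed.

Formula (5) has the form of the generator of a jump process. Its kernel is positive between every two clusters. The next lemma measures this leakage for all $\alpha$.

**Lemma 3.** *For every $x\in M$ and Borel set $\Gamma\subset M$, we have $T_h(x,\Gamma)\ge c\,h\varepsilon_hP(\Gamma)$. If $g:M\to[0,1]$ is constant on each cluster, then $|T_hg-g|\le Ch\varepsilon_h$.*

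**Proof.** The event $E$ contains $E'=\{\|U-x\|\le h/2,\ 1-\lambda\le h/(2\operatorname{diam}M)\}$, and

$$\mathbb E[(1-\lambda)\mathbb 1_\Gamma(V);E']\ge ch^{m+\alpha+1}P(\Gamma).$$

Dividing by $\Pr(E)\asymp h^m\gamma_h$ proves the first claim.

For the second, use the notation of Step 1. On $E$ the point $U$ is within $O(h^{1/2})$ of $x$, so it lies in the same cluster. If $V$ lies in another cluster, then $t\le Ch$, and the target differs from $g(x)$ by at most $t$. By (7),

$$|T_hg(x)-g(x)|\le\frac{C}{\gamma_h}\int_0^{Ch}t^\alpha\,dt\le Ch\varepsilon_h.\qquad\square$$

We now pass to an i.i.d. sample $u_1,u_2,\dots$ from $P$. Put

$$\beta=\min(\alpha,3m/4),\qquad\sigma=m+\min(\alpha,m/2)-\beta.$$

Thus $\sigma=m$ for $\alpha\le m/2$, and $\sigma=\max(3m/2-\alpha,\,3m/4)$ for $\alpha>m/2$.

**Theorem 2.** *Let $h=h_n\to0$ with $nh^\sigma/\log n\to\infty$. Then for every smooth $g$, almost surely,*

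$$\max_{l\le n}\Big|\frac{\hat T_hg(u_l)-g(u_l)}h-\mathcal Lg(u_l)\Big|\to0.$$

*If $\alpha>m/2$ and $nh^\sigma\to0$, this conclusion fails for some smooth $g$.*

**Proof.** Fix $x\in M$. If $\|\mathrm{Mix}_\lambda(u,v)-x\|\le h$, then Taylor's theorem for $G$ and (3) give

$$|\mathrm{Mix}_\lambda(g(u),g(v))-g(x)|\le C\lambda(1-\lambda)\|u-v\|^2+Ch\le C_gh.$$

Let $I$ be the indicator of that event, and define

$$\phi_0(u,v)=\mathbb E_\lambda I,\qquad\phi_1(u,v)=\mathbb E_\lambda\Big[I\Big(\frac12+\frac{\mathrm{Mix}_\lambda(g(u),g(v))-g(x)}{2C_gh}\Big)\Big].$$

These kernels are symmetric, they satisfy $0\le\phi_1\le\phi_0\le1$, and

$$\frac{\hat T_hg(x)-g(x)}h=C_g\Big(2\,\frac{\sum_{i,j}\phi_1(u_i,u_j)}{\sum_{i,j}\phi_0(u_i,u_j)}-1\Big).\tag{9}$$

The same identity holds for $T_h$, with expectations in place of sums.

By Theorem 1, $W=\mathbb E\phi_0(U,V)\ge ch^{\sigma+\beta}$. For fixed $u$ and $\lambda$, the condition $I=1$ confines $v$ to a ball of radius $h/(1-\lambda)$. Since $\Pr(1-\lambda\le a)\le Ca^\beta$ and $\beta<m$,

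$$\sup_u\mathbb E\phi_0(u,V)\le C\,\mathbb E\min\{1,h^m(1-\lambda)^{-m}\}\le C\sum_{j\ge0}2^{-jm}(2^jh)^\beta\le Ch^\beta.$$

Also $\mathbb E\phi_0(U,U)\le Ch^m\le Ch^\beta$. Set $b=C'nh^\beta$ with $C'$ large. Since $\beta\le\sigma$, both $b/\log n$ and $n^2W/(b\log n)$ tend to infinity, uniformly in $x$.

Now condition on $u_l=x$. By the Chernoff bound (A1), the terms with $i=j$ or $l\in\{i,j\}$ sum to at most $1+3b=o(n^2W)$, except with probability $2^{1-b}$. Lemma 4 in Appendix A applies to the remaining terms. For each fixed $\epsilon>0$, both sums in (9) are therefore within $\epsilon n^2W$ of $n^2$ times the corresponding expectation, except with probability $O(n^{-3})$. A union bound over $l$, the Borel–Cantelli lemma and Theorem 1 prove the first claim.

For the converse, take $x=u_1$. The pairs containing the index $1$ contribute at least $1+c(n-1)h^\alpha$ to the denominator of (9). On $\{I=1\}$ their targets differ from $g(u_1)$ by at most $h\operatorname{Lip}(g)$. The other pairs contribute $O(n^2h^{3m/2}+nh^m)$ in expectation. When $nh^\sigma\to0$, this is $o(1)$ if $\alpha\ge3m/4$ and $o(nh^\alpha)$ otherwise. Hence

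$$|\hat T_hg(u_1)-g(u_1)|/h\le\operatorname{Lip}(g)+o(1)\quad\text{in probability.}$$

But $\mathcal L$ is elliptic of second order, so some smooth $g$ has $\operatorname{Lip}(g)\le1$ and $\mathcal Lg\ge2$ on an open set. The conclusion fails for this $g$. □

For comparison, pointwise consistency of a graph Laplacian of radius $h$ is obtained when $nh^{m+2}\gg\log n$ (see Calder et al., 2020, Remark 2.8). For $\alpha>m/2$, Theorem 2 allows $nh^m\to0$, where most vertices of that graph are isolated. The gain comes from chords of length about $\sqrt h$, which cross the window although neither endpoint lies in it.

### 3.3. On low-density separation

We can now identify the equilibrium in the diffusive regime. In this subsection a single cluster may contain labels of both classes, so ICT has to choose where to cut it.

**Theorem 3.** *Let $\alpha\ge m/2$, and let $f$ be the continuous function on $M$ that solves*

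$$\mathcal Lf=0\ \text{ in }\Omega,\qquad f=y\ \text{ on }A,$$

*with $\mathcal L$ as in (6). Then $\|f_h-f\|_\infty\to0$, and the teacher satisfies $\|g_k-f_h\|_\infty\le C(1-c\eta h)^k$. If $h\to0$ and $nh^\sigma/\log n\to\infty$, then almost surely $\max_{l\le n}|\hat f_h(u_l)-f(u_l)|\to0$. The limit $f$ depends on neither $p$ nor $\alpha$.*

**Proof.** By (A3), $f$ exists and is smooth on $\bar\Omega$. Let $\tilde f$ be a smooth extension of $f|_{\bar\Omega}$ to $M$. Let $\psi$ solve $\mathcal L\psi=-1$ in $\Omega$ with $\psi=1$ on $\partial\Omega$. The maximum principle gives $\psi\ge1$, and we extend $\psi$ to a smooth positive function on $M$. By Theorem 1,

$$T_h\psi\le\psi-h/2\le(1-ch)\psi\quad\text{on }\Omega.\tag{10}$$

Induction in (2) then gives $|g_k-f_h|\le C(1-c\eta h)^k\psi$.

Fix $\epsilon>0$. The set $\{x\in A:\tilde f+\epsilon\psi\le y\}$ is compact and misses $\partial A$. So there is a smooth $\chi\ge0$, supported in the interior of $A$, such that $\phi=\tilde f+\epsilon\psi+\chi\ge y$ on $A$.

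Since $\mathcal L$ is local, $\mathcal L\phi=-\epsilon$ on $\Omega$. Theorem 1 gives $T_h\phi\le\phi$ on $\Omega$ for small $h$, and Lemma 1 gives $f_h\le f+\epsilon\psi$ there. The bound $f_h\ge f-\epsilon\psi$ is symmetric.

For each rational $\epsilon$ this argument uses only two test functions. By Theorem 2 it therefore applies almost surely to $\hat T_h$ as well. □

To see what this means, let $M$ be a round sphere and label two antipodal caps of equal size with opposite classes. Then $f$ is harmonic between the caps, and $\{f=1/2\}$ is the equator. Now let $p$ put 99% of its mass in a thin band around the equator and have a deep valley along another parallel. The solution of $\operatorname{div}(p^2\nabla f)=0$ cuts in the valley once it is deep enough. For every such $p$, the ICT boundary converges to the equator, *inside the densest region of the data*.

### 3.4. On the cluster assumption

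From now on, assume that $y$ extends to a function on $M$ that is constant on each cluster and takes both values. We keep the name $y$ for this extension.

For the strongest form of failure we use the *small-patch setting*. Here $m\ge2$, and there are two clusters $M_0$ and $M_1$ with labels $0$ and $1$. The labeled region is $A=A_1\cup(M\cap B(\xi,r))$, where $A_1\subset M_1$ is fixed, $\xi\in M_0$, and $r$ is small. Let $\chi_\xi(u)=\zeta(\|u-\xi\|/r)$, where $\zeta$ is smooth with values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. In this setting constants do not depend on $\xi$ or $r$.

**Theorem 4.** *(a) Both $\|f_h-y\|_\infty$ and $\|f_h-y\|_{L^1(P)}$ are of exact order*

$$\varepsilon_h=\begin{cases}h^{\alpha-m/2}&\alpha>m/2,\\ 1/\log(1/h)&\alpha=m/2,\\ 1&\alpha<m/2.\end{cases}$$

*(b) In the small-patch setting, let $\alpha<m/2$ and draw $\xi$ from $P(\cdot\mid M_0)$. Then*

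$$\lim_{r\to0}\ \limsup_{h\to0}\ \sup_{x\in M}\ \mathbb E_\xi[1-f_h(x)]=0.$$

**Proof.** (a) The upper bound is trivial for $\alpha<m/2$. For $\alpha\ge m/2$, Lemma 3 and (10) show that $y\pm a\varepsilon_h\psi$ satisfy the two comparison conditions of Lemma 1 when the constant $a$ is large. Hence $|f_h-y|\le a\varepsilon_h\psi$.

For the lower bound, exchange the classes if necessary so that $\Omega$ meets $\{y=0\}$. Take a nonzero smooth $\chi\ge0$ supported in $\Omega\cap\{y=0\}$, and let $A_1=A\cap\{y=1\}$. The function $\phi=\mathbb 1_{A_1}+a\varepsilon_h\chi$ equals $y$ on $A$. On $\Omega$, Lemma 3 and Theorem 1 give

$$T_h\phi-\phi\ge c\,h\varepsilon_hP(A_1)-Ca\,h\varepsilon_h\ge0$$

when $a>0$ is small. By Lemma 1, $|f_h-y|\ge a\varepsilon_h\chi$.

(b) Fix $0<\delta<\min(1,m-2\alpha)$ and write $\ell=\|v-x\|/r$. The remainder $D_{\chi_\xi}(x,v)$ vanishes unless $\xi$ is within $2r$ of $x$ or of $v$. Its absolute value is at most $C\min(\ell,\ell^2)\le C\ell^{2-\delta}$. By (4) and (5),

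$$\mathbb E_\xi|\mathcal L\chi_\xi(x)|\le Cr^{m-2+\delta}\int\|v-x\|^{-2\alpha-\delta}P(dv)\le Cr^\delta.$$

Let $(X_k)$ be the chain with kernel $T_h$ started at $x$. Its law does not depend on $\xi$. Put $N=\lfloor r^{-\delta/2}/h\rfloor$. By optional stopping, the chain visits $B(\xi,r)$ by time $N$ with probability at most

$$\chi_\xi(x)+\sum_{k<N}\mathbb E_x|T_h\chi_\xi-\chi_\xi|(X_k).$$

For fixed $r$ the functions $\chi_\xi$ are bounded in $C^3$. By Theorem 1, the average of this bound over $\xi$ is at most $Cr^m+Cr^{\delta/2}+o(1)$ as $h\to0$.

By Lemma 3, the chain avoids $A_1$ up to time $N$ with probability at most $(1-ch)^N$, which tends to $\exp(-cr^{-\delta/2})$. Since $1-f_h(x)$ is the probability of reaching $B(\xi,r)$ before $A_1$, adding the two bounds and letting $r\to0$ proves the claim. □

For $\alpha\ge m/2$, any labeled patch in each cluster is enough to classify every point correctly at small $h$. For $\alpha<m/2$ and $m\ge2$, a small patch is overwhelmed, and almost all of its cluster is confidently given the wrong label. This happens however well the clusters are separated, and although no interpolation lands on the data manifold.

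### 3.5. On memorization

A student of very high capacity corresponds to letting $h\to0$ with the sample fixed. In that limit ICT becomes a classical algorithm on an explicit graph. Define

$$\mathcal E_n(g)=\frac1{n^2}\sum_{i\ne j}\frac{(g(u_i)-g(u_j))^2}{\|u_i-u_j\|^{\alpha+1}},\qquad\mathcal E(g)=\iint\frac{(g(u)-g(v))^2}{\|u-v\|^{\alpha+1}}\,P(du)P(dv).$$

**Theorem 5.** *(a) Let $u_1,\dots,u_n\in\mathbb R^d$ be distinct, with at least one labeled and none on the segment between two others. As $h\to0$, $\hat f_h$ converges to the minimizer $\hat f_0$ of $\mathcal E_n$ among the functions that agree with the labels.*

*(b) For an i.i.d. sample from $P$, let $e_n=\int|\hat f_0-y|\,dP_n$. Almost surely, $e_n\to0$ if $\alpha\ge m+1$, and $\liminf e_n>0$ if $\alpha<m+1$.*

*(c) In the small-patch setting with $\alpha<m+1$, there is $\delta>0$ such that, almost surely, $\limsup_n\int(1-\hat f_0)^2dP_n\le Cr^\delta$.*

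**Proof.** (a) For small $h$, only pairs containing the index $i$ produce interpolations in $B(u_i,h)$. Hence $\hat T_hg(u_i)-g(u_i)$ is a positive multiple of $\sum_{j\ne i}w_{ij}(g(u_j)-g(u_i))$, where

$$w_{ij}=\mathbb E\Big[\lambda;\ \lambda\le\frac h{\|u_i-u_j\|}\Big]=(c_\alpha+o(1))\frac{h^{\alpha+1}}{\|u_i-u_j\|^{\alpha+1}},\qquad c_\alpha>0.$$

Every limit point of $\hat f_h\in[0,1]^n$ therefore satisfies the stationarity equations of $\mathcal E_n$ at the unlabeled points. Under the label constraints $\mathcal E_n$ is strictly convex, so the limit point is $\hat f_0$.

(b) By (3), part (a) applies almost surely. First let $\alpha\ge m+1$. The clusters are at positive distance from each other, so $\mathcal E_n(\hat f_0)\le\mathcal E_n(y)\le C$. Almost surely $P_n\to P$ weakly. Since $0\le\hat f_0\le1$, every subsequence has a further subsequence along which $\hat f_0P_n\to fP$ weakly, for some $0\le f\le1$. This $f$ equals $y$ almost everywhere in the interior of $A$.

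Let $\Phi$ be continuous on $M\times M$ and vanish near the diagonal. Apply $a^2\ge2a\Phi-\Phi^2$ to each term of $\mathcal E_n(\hat f_0)$ and pass to the limit:

$$\iint\frac{2(f(u)-f(v))\Phi(u,v)-\Phi(u,v)^2}{\|u-v\|^{\alpha+1}}\,P(du)P(dv)\le C.$$

The supremum of the left side over $\Phi$ is $\mathcal E(f)$, so $\mathcal E(f)<\infty$. Since $\alpha+1\ge m+2$, (A5) applied in coordinate charts shows that $f$ is almost everywhere constant on each cluster. Thus $f=y$, and

$$e_n=\int(1-2y)(\hat f_0-y)\,dP_n\to0.$$

Now let $\alpha<m+1$, and take $\chi$ as in the proof of Theorem 4(a). Then $\mathcal E(\chi)<\infty$, because $\|u-v\|^{1-\alpha}$ is integrable. We have

$$\mathcal E(y+a\chi)=\mathcal E(y)-ca+a^2\mathcal E(\chi)$$

for some $c>0$, so we may fix $a>0$ with $\mathcal E(y+a\chi)<\mathcal E(y)$. Keeping only the pairs from different classes, and then using minimality, gives

$$\mathcal E_n(y)-Ce_n\le\mathcal E_n(\hat f_0)\le\mathcal E_n(y+a\chi).$$

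The strong law (A4) yields $\liminf e_n>0$.

(c) Fix $0<\delta<\min(1,m+1-\alpha)$. The square $(\chi_\xi(u)-\chi_\xi(v))^2$ is at most $C(\|u-v\|/r)^{2-\delta}$, and it vanishes unless $u$ or $v$ lies in $B(\xi,2r)$. Hence $\mathcal E(\chi_\xi)\le Cr^{m-2+\delta}\le Cr^\delta$.

The function $1-\chi_\xi$ agrees with the labels. Keeping only the pairs with $u_j\in A_1$, we get

$$c\,P_n(A_1)\int(1-\hat f_0)^2dP_n\le\mathcal E_n(\hat f_0)\le\mathcal E_n(\chi_\xi).$$

The claim follows from (A4). □

The limits $h\to0$ and $n\to\infty$ therefore do not commute. For $m/2\le\alpha<m+1$, a student of suitably limited resolution recovers the clusters, while a memorizing student does not.

## 4. Related work

Our results connect the theory of mixup with continuum limits of graph-based learning.

ICT combines mixup (H. Zhang et al., 2018) with the mean teacher (Tarvainen & Valpola, 2017). Carratino et al. (2022), L. Zhang et al. (2021) and Verma et al. (2022) expand the loss of a fixed predictor and interpret the terms as regularizers. The reduction to $\lambda\ge1/2$ in our Step 1 appears in Carratino et al.

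The closest work is Chidambaram et al. (2022), from which we take the local student. They study a single supervised fit and show that it reproduces the labels when the data satisfy a non-collinearity condition. In our setting this corresponds to the zeroth-order statement $T_hg\to g$. Theorem 1 finds the next term. That term vanishes in a single fit, but it decides the outcome once the fit is fed back about $1/h$ times. This is why ICT can fail in Theorem 4 without any collinear data.

Ghosh and Thiery (2021) study asymptotic limits of the $\Pi$-model and the mean teacher for small perturbations of single points. The perturbations in ICT are not small. In our analysis locality arises from conditioning on the student's window, and only when $\alpha\ge m/2$.

Harmonic label propagation is due to Zhu et al. (2003). Its operator limits are studied by Coifman and Lafon (2006) and Hein et al. (2007), and its degeneracy with few labels by Nadler et al. (2009). Combining operator consistency with a maximum principle, as we do in Theorem 3, is standard in this literature (Calder et al., 2020). Density-free limits are also known there. Coifman and Lafon obtain one by explicit normalization. Wu and Wu (2018) obtain one for locally linear embedding, whose signed weights approximately reproduce affine functions, much as chords do in our Step 2.

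To our knowledge, the operators (5) and (6), the graph in Theorem 5 as a limit of ICT, and the two thresholds for cluster recovery have not appeared before.

## 5. Conclusion

With a local student, ICT is a label propagation algorithm whose rule can be computed. It recovers clusters exactly when $\alpha\ge m/2$, or when $\alpha\ge m+1$ if the student memorizes. In the diffusive regime its limit does not depend on the density, so it has no tendency towards low-density separation inside a cluster.

Verma et al. (2022) tune $\alpha$ over values no larger than $1$. These lie below both thresholds as soon as $m\ge3$, and estimated intrinsic dimensions of image datasets are considerably larger (Pope et al., 2021). This suggests that the practical success of ICT relies on the way networks extrapolate beyond small neighborhoods.

Our theorems concern the model (1)–(2) under assumption (3). They do not cover gradient training of deep networks or the planar two-moons example. We have not identified the limit of $f_h$ for $\alpha<m/2$, nor the equilibrium at resolutions between those of Theorems 2 and 5.

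## Appendix A. Additional lemmas

We use the following classical results.

**(A1)** (Chernoff.) A sum of independent $[0,1]$-valued variables with total mean at most $b/6$ is at least $b$ with probability at most $2^{-b}$.

**(A2)** (Freedman, 1975.) Let $S$ be a sum of martingale differences bounded by $b$ in absolute value, with predictable quadratic variation $\langle S\rangle$. Then $\Pr(|S|\ge a,\ \langle S\rangle\le v)\le2\exp(-a^2/(2v+2ab/3))$.

**(A3)** (Taylor, 2011, Chapter 5.) Consider a compact manifold in which every component has a nonempty smooth boundary. For a second-order elliptic operator with smooth real coefficients and no zeroth-order term, the maximum principle holds. The Dirichlet problem with smooth data has a unique solution, which is smooth up to the boundary.

**(A4)** (Hoeffding, 1961.) A U-statistic of i.i.d. variables with an integrable kernel converges almost surely to its mean.

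**(A5)** (Brezis, 2002.) If $f$ is measurable on a connected open subset of $\mathbb R^m$ and $\iint|f(u)-f(v)|^2\|u-v\|^{-m-2}\,du\,dv<\infty$, then $f$ is almost everywhere constant.

The last lemma is a routine Bernstein-type bound for U-statistics, which we prove in the form needed for Theorem 2.

**Lemma 4.** *Let $\xi_1,\dots,\xi_N$ be i.i.d., and let $\phi$ be a symmetric kernel with values in $[0,1]$. Put $\bar\phi(u)=\mathbb E\phi(u,\xi_1)$. Suppose that $\mathbb E\phi\le W$ and $b\ge6N\sup\bar\phi$. If $0<\epsilon\le1/2$ and $\epsilon N^2W\ge1$, then*

$$\Pr\Big(\Big|\sum_{i<j}\big(\phi(\xi_i,\xi_j)-\mathbb E\phi\big)\Big|>3\epsilon N^2W\Big)\le4\exp\Big(-\frac{\epsilon^2N^2W}{4b}\Big)+2N^22^{-b}.$$

**Proof.** Let $Y_j=\sum_{i<j}\phi(\xi_i,\xi_j)$, $Y_j'=\min(Y_j,b)$ and $Y_j''=Y_j-Y_j'$. Write $\mathbb E_j$ for expectation given $\xi_1,\dots,\xi_{j-1}$, and set

$$\Sigma=\sum_j\mathbb E_jY_j=\sum_i(N-i)\bar\phi(\xi_i).$$

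The centered sum in the statement equals

$$(\Sigma-\mathbb E\Sigma)+\sum_j(Y_j'-\mathbb E_jY_j')+\sum_j(Y_j''-\mathbb E_jY_j'').$$

Let $\vartheta=2\exp(-\epsilon^2N^2W/(4b))$. The summands of $\Sigma$ are independent and lie in $[0,b]$, and $\mathbb E\Sigma\le N^2W/2$. By (A2), the first term exceeds $\epsilon N^2W$ in absolute value with probability at most $\vartheta$.

Outside that event $\Sigma\le N^2W$, so the second term has predictable quadratic variation at most $b\Sigma\le bN^2W$. By (A2), it too is at most $\epsilon N^2W$ in absolute value, except on a further event of probability at most $\vartheta$.

Finally, (A1) applied conditionally on $\xi_j$ gives $\mathbb EY_j''\le N2^{-b}$. By Markov's inequality, the third term exceeds $1$ in absolute value with probability at most $2N^22^{-b}$. □

## References

Brezis, H. (2002). How to recognize constant functions. Connections with Sobolev spaces. *Russian Mathematical Surveys*, 57.

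Calder, J., Slepčev, D., & Thorpe, M. (2020). Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765.

Carratino, L., Cissé, M., Jenatton, R., & Vert, J.-P. (2022). On mixup regularization. *JMLR*, 23.

Chidambaram, M., Wang, X., Hu, Y., Wu, C., & Ge, R. (2022). Towards understanding the data dependency of mixup-style training. *ICLR*.

Coifman, R., & Lafon, S. (2006). Diffusion maps. *Applied and Computational Harmonic Analysis*, 21.

Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

Ghosh, A., & Thiery, A. (2021). On data-augmentation and consistency-based semi-supervised learning. arXiv:2101.06967.

Guo, H., Mao, Y., & Zhang, R. (2019). MixUp as locally linear out-of-manifold regularization. *AAAI*.

Hein, M., Audibert, J.-Y., & von Luxburg, U. (2007). Graph Laplacians and their convergence on random neighborhood graphs. *JMLR*, 8.

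Hoeffding, W. (1961). The strong law of large numbers for U-statistics. University of North Carolina, Institute of Statistics Mimeo Series.

Nadler, B., Srebro, N., & Zhou, X. (2009). Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data. *NeurIPS*.

Pope, P., Zhu, C., Abdelkader, A., Goldblum, M., & Goldstein, T. (2021). The intrinsic dimension of images and its impact on learning. *ICLR*.

Tarvainen, A., & Valpola, H. (2017). Mean teachers are better role models. *NeurIPS*.

Taylor, M. (2011). *Partial Differential Equations I* (2nd ed.). Springer.

Verma, V., Kawaguchi, K., Lamb, A., Kannala, J., Solin, A., Bengio, Y., & Lopez-Paz, D. (2022). Interpolation consistency training for semi-supervised learning. *Neural Networks*, 145. arXiv:1903.03825.

Wu, H.-T., & Wu, N. (2018). Think globally, fit locally under the manifold setup: Asymptotic analysis of locally linear embedding. *Annals of Statistics*, 46.

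Zhang, H., Cissé, M., Dauphin, Y., & Lopez-Paz, D. (2018). mixup: Beyond empirical risk minimization. *ICLR*.

Zhang, L., Deng, Z., Kawaguchi, K., Ghorbani, A., & Zou, J. (2021). How does mixup help with robustness and generalization? *ICLR*.

Zhu, X., Ghahramani, Z., & Lafferty, J. (2003). Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*.
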